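# A UNIVERSAL BEHAVIORAL SCALING LAW FOR SMOOTH NETWORKS ON RANDOMLY EMBEDDED FACTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Resource-rational accounts of language models postulate that capacity acts as a budget, and read behavior off the budgeted optimum. We derive both the budget and the behavior from the network. Our setting is factual recall with frozen random embeddings, on a large, sparse corpus with bounded counts that exceeds the network's capacity by a constant factor. The network may be deep and its loss nonconvex. It must be smooth in its input, and its size in bits may exceed the number of facts by at most a subpolynomial factor. We prove that the architecture then enters the optimum through one number. Averaged over embeddings, every model within $o(1)$ nats per token of minimal cross-entropy converges to interpolated Kneser–Ney smoothing, with a discount $\lambda$ given by an explicit equation. The only answer to a question seen $c$ times is recalled with mean probability $(1-\lambda/c)_+$, and wrong answers follow counts clipped at $\lambda$. Among these optima, equal loss implies equal average behavior. One part of the law survives without optimality: under subpolynomially many noisy proximal steps, facts whose mean probability has stayed polynomially small have scores proportional to their counts, up to bounded mean error.

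## 1 INTRODUCTION

Language models of different sizes and families acquire knowledge in similar ways. Anonymous (2026) explain this by treating a model as the optimum of its data under a budget. A single temperature then decides which facts are acquired and what is said in place of the others.

The link from networks to budgets in that account is an assumption. Its Proposition 1 supposes that the outputs a network can reach form a KL ball, and it covers one query because its proof needs convexity. Two questions remain. Why should a nonconvex network, whose weights are shared by all facts, behave as if one number governed it? If it does, what is the behavior?

We answer both for smooth networks that store a sparse corpus with bounded counts through frozen random embeddings. Smoothness prevents a network from giving special treatment to more than a few inputs. The facts' scores then behave like independent copies of one Gaussian process, whose joint law is unchanged by *rotating one fact into another*. This symmetry does the work of convexity. It makes the budget a ball, and it forces all acquired facts to leave the same average count unexplained.

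Theorem 1 gives the resulting output distribution, averaged over embeddings, for every near-minimizer when the budget binds. It confirms that one temperature governs behavior, and it changes the behavior predicted. Recall rises continuously above the threshold, where the budgeted optimum of Anonymous (2026, Eq. 6) has a step. Rare facts can get worse with scale before they improve. Wrong answers drift from frequent answers toward answers shared by many questions. Theorem 2 uses the same independence to constrain every checkpoint of a class of noisy training procedures.

## 2 Related Work

**Budgeted accounts.** Michaud et al. (2023), Pan et al. (2025) and Anonymous (2026) obtain scaling laws by allocating an abstract capacity across tasks. Guo & Li (2026) derive hallucination from optimal use of memory. Smith et al. (2026) fit recall with a sigmoid motivated by superposition. Our optimum is taken over the weights of a given network.

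**Associative memories.** We use the random-embedding model of Cabannes et al. (2024) and Nichani et al. (2025). The sharpest results we know in it concern linear maps. Barnfield et al. (2026) prove the retrieval threshold $d^2=2n\log n$ for $n$ facts in dimension $d$, and solve a convex listwise objective. Giorlandino et al. (2026) introduce a decoupled model and treat rank constraints. Lee et al. (2026) show that an overloaded linear memory maximizes top-1 accuracy, to first order, by storing the most frequent facts. Theorem 1 covers nonlinear networks and the cross-entropy objective, and it determines probabilities.

**Smoothing.** The limit law is that of Kneser & Ney (1995), in the interpolated form of Chen & Goodman (1999), and our last proof step is their marginal constraint. Related discounts arise from priors on log-linear models (Chen & Rosenfeld, 2000; Goodman, 2004) and from Pitman–Yor processes (Teh, 2006). Hewitt et al. (2022) posit that neural models interpolate with a diffuse distribution. Here the loss has no penalty, and capacity sets the discount.

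**Methods.** Playing input concentration against parameter count is the idea of Bubeck & Sellke (2021). Lemma 3 is a form of the Dvoretzky–Milman phenomenon (see Gordon, 1985). Lemma 2 uses Chatterjee's (2005) interpolation. Lemma 4 adapts Talagrand's (2003) lower-tail argument for partition functions, and App. D uses his leave-one-out method. Differentiating a symmetry is the physicists' Ward identity. Response formulas like Theorem 2(a) are familiar from dynamical mean-field theory for specific models (Celentano et al., 2021).

## 3 Deriving Behavioral Scaling Laws

Limits are taken as the number of tasks $n$ grows, with constants $\epsilon\in(0,1)$ and $\bar w$ fixed. Let $L=\log n$, and fix a sequence $\Lambda$ with $L\le\Lambda=n^{o(1)}$. A quantity is *negligible* if it is $O(\Lambda^{-p})$ for every $p$; any negative power of $n$ is an example. For random quantities, $o(\cdot)$ is meant in probability.

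**Corpus.** Task $t$ is followed by token $y\in[K]$ a deterministic number $c(t,y)\in\{0\}\cup[1,\infty)$ of times. Its *need* is $w_t=\sum_yc(t,y)\in[1,\bar w]$. A *fact* is a pair $i=(t,y)$ with count $c_i=c(t,y)>0$. There are $M$ facts, and $Y_t$ is the set of answers to $t$. The corpus is sparse: each token occurs in at least one and at most $\Lambda$ facts. Tasks are divided into *cells* $k(t)$, each holding at least $\epsilon n$ tasks.

**Network.** Tasks have i.i.d. keys $x_t$. Independently, tokens have i.i.d. embeddings $u_y\sim N(0,I_D)$. An *architecture* is a finite family of maps $h_\theta$, $\theta\in\Theta$, from keys to unit vectors in $\mathbb R^D$. It is fixed before the embeddings are drawn, and $\log|\Theta|\le n\Lambda$. Finiteness models finite precision, and unit length a final normalization layer. A *model* $\omega=(\theta,\sigma,\pi)$ adds a gain $\sigma\ge0$ and, for each cell, an output bias written as a positive probability vector $\pi_k$, the cell's *prototype*. Its predictions and loss are

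$$Q_\omega(y\mid t)\propto\pi_{k(t)}(y)\,e^{\sigma\langle u_y,h_\theta(x_t)\rangle},\qquad \Phi(\omega)=-\sum_{t,y}c(t,y)\log Q_\omega(y\mid t).\tag{1}$$

The *score* of fact $i=(t,y)$ is $m_i(\theta)=\langle u_y,h_\theta(x_t)\rangle$.

We call the architecture *smooth* if there are a negligible $\delta>0$ and a positive semidefinite kernel $\kappa$ on $\Theta$, with unit diagonal, such that for all $\theta,\theta'$ and all unit vectors $v$,

$$\Pr_x\big(|\langle h_\theta(x),h_{\theta'}(x)\rangle-\kappa(\theta,\theta')|>\delta\big)\le e^{-1/\delta},\qquad \Pr_x\big(|\langle h_\theta(x),v\rangle|>\delta\big)\le e^{-1/\delta}.\tag{2}$$

Let $X$ be a centered Gaussian process with covariance $\kappa$. The architecture's *budget* is

$$R=\tfrac12G^2,\qquad G=\mathbb E\max_\theta X_\theta.\tag{3}$$

It does not depend on the corpus. Lemma 3 explains the name. In directions with bounded entries, the reachable score vectors extend as far as the ball $\mathrm{KL}\big(N(m,I)\,\|\,N(0,I)\big)\le R$.

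**Proposition 1 (Lipschitz networks are smooth; App. A).** *Let $x\sim N(0,I_d/d)$ and $h_\theta=H_\theta/\|H_\theta\|$, where each $H_\theta$ is $\ell$-Lipschitz, $\mathbb EH_\theta=0$ and $\mathbb E\|H_\theta\|^2=1$. If $\ell^2/d$ is negligible, the architecture is smooth, with $\kappa(\theta,\theta')=\mathbb E\langle H_\theta,H_{\theta'}\rangle$.*

No condition is placed on depth, activation function or weight sharing. App. A checks the assumptions for deep ReLU networks, and shows that a square linear map has half a nat of budget per weight.

**Temperature.** The budget *binds* if $\epsilon\le R/(ML)\le1-\epsilon$. The temperature $\lambda$ is then the unique solution of

$$\frac RL=\frac{S_1^2}{2S_1-S_2},\qquad S_p=\sum_ib_i^p,\qquad b_i=\min\{1,c_i/\lambda\}.\tag{4}$$

Put $B=2R/S_1$, which lies between $L$ and $2L$, and define

$$Q^\lambda(y\mid t)=\frac{(c(t,y)-\lambda)_+}{w_t}+\frac{\sum_{y'}\min\{c(t,y'),\lambda\}}{w_t}\,\pi^\lambda_{k(t)}(y),\qquad \pi_k^\lambda(y)\propto\sum_{t\in k}\min\{c(t,y),\lambda\}.\tag{5}$$

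**Theorem 1 (capacity determines behavior; App. D).** *Suppose the architecture is smooth and its budget binds. Let $\hat\omega$ be any measurably chosen model with $\Phi(\hat\omega)\le\inf\Phi+o(n)$, and write $\hat Q=Q_{\hat\omega}$.*

*(a) For any deterministic sets $A_t\subseteq[K]$,*

$$\frac1n\sum_t\big[\hat Q(A_t\mid t)-Q^\lambda(A_t\mid t)\big]\to0$$

*in probability. Consequently $\frac1n\sum_t\mathrm{TV}\big(\mathbb E\hat Q(\cdot\mid t),Q^\lambda(\cdot\mid t)\big)\to0$.*

*(b) All but $o(n)$ facts $i=(t,y)$ satisfy $-\log\hat Q(y\mid t)=B(1-c_i/\lambda)_++o(L)$.*

*(c) $\Phi(\hat\omega)=(1+o(1))\Phi_\star$, where $\Phi_\star=B\sum_ic_i(1-c_i/\lambda)_+$.*

Parts (b) and (c) locate logits to within $o(L)$, which leaves an acquired fact's probability undetermined. Part (a) needs the rotation. Turning an acquired fact and an unacquired one into each other by an angle of order $1/L$ moves their logits by constant amounts, but leaves the minimal loss essentially unchanged. The first-order changes in loss must therefore cancel. The unacquired fact's contribution is known, and it fixes the other's mean residual count, $c_i-w_t\hat Q(y\mid t)$, at $\lambda$.

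### 3.1 Predictions

The following hold under the assumptions of Theorem 1, with probabilities averaged as in part (a) and losses taken to leading order. App. F derives them.

**Prediction 1. Power-law scaling, with its constant.** Give each task one answer and capped Zipfian need $w_t=\min\{\bar w,(n/t)^z\}$, with $z>1$. Let $n\to\infty$ and then $R/(nL)\to0$, keeping the cap above $\lambda$. The fraction $s$ of facts above the threshold and the loss satisfy

$$s\sim\frac{2z-2}{2z-1}\cdot\frac R{nL},\qquad \lambda=s^{-z},\qquad \Phi_\star\sim\frac{nL}{z-1}\,s^{-(z-1)}.$$

A table that paid $L$ nats per fact would reach this loss with only $(2z-2)/(2z-1)$ of the budget. Facts far below the threshold lose $(2-1/z)L$ nats, more than a uniform guess does.

**Prediction 2. Metric-dependent emergence and inverse scaling.** A task with one answer and count $c$ is answered correctly with probability $(1-\lambda/c)_+$. Below the threshold this is zero, while log-probability rises linearly in $c$. As long as $\lambda$ exceeds every count, a fact's loss is

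$$L\Big(1+\frac{\bar c-2c}{2\lambda-\bar c}\Big),\qquad \bar c=\frac{\sum_ic_i^2}{\sum_ic_i}.$$

Facts with $c<\bar c/2$ therefore get worse as the budget grows, and they recover as $\lambda$ approaches $c$.

**Prediction 3. Hallucinations move from tokens to types.** A task gives wrong answers with probability $\sum_y\min\{c(t,y),\lambda\}/w_t$, and they follow $\pi_k^\lambda$. When $\lambda$ exceeds every count, this is the cell's pooled target. As $\lambda$ falls to the least count, it weights each answer by the number of distinct tasks in the cell that have it.

**Prediction 4. Loss determines behavior.** Suppose two architectures have minimal losses within a factor $1+o(1)$ on the same corpus. Then their near-minimizers, averaged over embeddings, agree in mean total variation up to $o(1)$.

## 4 Behavior During Training

Training need not find a global minimum. A *tempered learner* takes $T\le\Lambda$ steps at an inverse temperature $\gamma\in[0,\Lambda]$. At step $s$ it chooses a proposal distribution $\mu_s$ on models with $\sigma\le\Lambda$, as any measurable function of the corpus, the keys and its earlier checkpoints. It then draws $\omega_s$ from the law proportional to $e^{-\gamma\Phi}\mu_s$. Write $\langle\cdot\rangle_s$ for the average under that law.

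A narrow Gaussian proposal, restricted to storable weights, gives a noisy proximal gradient step (cf. Lee et al., 2021). Its mean and covariance can encode momentum and adaptive preconditioning. Define the residual count $r_{ty}(\omega)=c(t,y)-w_tQ_\omega(y\mid t)$, and a linear filter on functions $\varphi$ of the model:

$$\mathcal K\varphi=\gamma\sum_{s=1}^T\Big[\sigma_s\,\kappa(\theta_s,\theta_T)\,\varphi(\omega_s)-\big\langle\sigma\,\kappa(\theta,\theta_T)\,\varphi(\omega)\big\rangle_s\Big].$$

**Theorem 2 (one response for all facts; App. E).** *For any smooth architecture and any tempered learner:*

*(a) $\frac1M\sum_i\big|\mathbb E\,m_i(\theta_T)-\mathbb E\,\mathcal Kr_i\big|$ is negligible.*

*(b) Let $I$ be a deterministic set of at least $\epsilon n$ facts, and let $\bar q=\max_{s\le T}|I|^{-1}\sum_{(t,y)\in I}\mathbb E\,Q_{\omega_s}(y\mid t)$. There is a random scalar $\chi$ with*

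$$\frac1{|I|}\sum_{i\in I}\mathbb E\,|m_i(\theta_T)-\chi c_i|=O(1+\Lambda^3\bar q).$$

The bound in (b) is $O(1)$ as long as these facts' mean probability has stayed polynomially small. Scores at the optimum are of order $\sqrt L$. On that scale, a tempered learner controls how fast unacquired facts advance, but their scores stay in the ratio of their counts.

## 5 Conclusion

For smooth networks on sparse, randomly embedded corpora, a binding capacity acts as a budget on scores, and that budget fixes the averaged output distribution at the optimum. The results require bounded counts and frozen embeddings. Several errors vanish only as $\log n$ grows, and we do not claim a quantitative fit to the wider acquisition curve that Anonymous (2026) measure. Theorem 2 neither shows that training reaches the optimum nor covers noiseless gradient descent. Whether Eq. (5) holds at the local minima that training finds remains open.

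## REFERENCES

Anonymous. Deriving scaling laws for LLM behavior via rational use of representational resources. Under review at ICLR 2027, 2026.

N. Barnfield, J. Kim, E. Nichani, J. D. Lee, and Y. M. Lu. Sharp capacity thresholds in linear associative memory: From top-1 retrieval to tail-average learning. arXiv:2605.05189, 2026.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration inequalities*. Oxford University Press, 2013.

S. Bubeck and M. Sellke. A universal law of robustness via isoperimetry. In *NeurIPS*, 2021.

V. Cabannes, E. Dohmatob, and A. Bietti. Scaling laws for associative memories. In *ICLR*, 2024.

M. Celentano, C. Cheng, and A. Montanari. The high-dimensional asymptotics of first order methods with random data. arXiv:2112.07572, 2021.

S. Chatterjee. An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424, 2005.

S. F. Chen and J. Goodman. An empirical study of smoothing techniques for language modeling. *Computer Speech & Language*, 13(4), 1999.

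S. F. Chen and R. Rosenfeld. A survey of smoothing techniques for ME models. *IEEE Transactions on Speech and Audio Processing*, 8(1), 2000.

A. Giorlandino, S. Goldt, and A. Maillard. Factual recall in linear associative memories: Sharp asymptotics and mechanistic insights. arXiv:2605.10795, 2026.

J. Goodman. Exponential priors for maximum entropy models. In *HLT-NAACL*, 2004.

Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics*, 50, 1985.

A. Guo and J. Li. Hallucination is a consequence of space-optimality: A rate-distortion theorem for membership testing. arXiv:2602.00906, 2026.

J. Hewitt, C. D. Manning, and P. Liang. Truncation sampling as language model desmoothing. arXiv:2210.15191, 2022.

R. Kneser and H. Ney. Improved backing-off for m-gram language modeling. In *ICASSP*, 1995.

H. Lee, A. P. Iman, and C. W. Ahn. Above the critical load: Maximizing factual recall in a saturated linear associative memory. arXiv:2612.00075, 2026.

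Y. T. Lee, R. Shen, and K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. In *COLT*, 2021.

E. J. Michaud, Z. Liu, U. Girit, and M. Tegmark. The quantization model of neural scaling. In *NeurIPS*, 2023.

E. Nichani, J. D. Lee, and A. Bietti. Understanding factual recall in transformers via associative memories. In *ICLR*, 2025.

Z. Pan, S. Wang, P. Liao, and J. Li. Understanding LLM behaviors via compression: Data generation, knowledge acquisition and scaling laws. In *NeurIPS*, 2025.

M. L. Smith, J. P. Shock, S. T. Segun, I. E. Olatunji, and T. F. Bissyandé. Predictable confabulations: Factual recall by LLMs scales with model size and topic frequency. arXiv:2605.18732, 2026.

M. Talagrand. *Spin glasses: A challenge for mathematicians*. Springer, 2003.

Y. W. Teh. A hierarchical Bayesian language model based on Pitman–Yor processes. In *COLING/ACL*, 2006.

## A THE TEMPERATURE AND THE ARCHITECTURES

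Setting: § 3. We have $n\le M\le\bar wn$ and $n/\Lambda\le K\le\bar wn$. The letter $C$ denotes constants that depend only on $\epsilon$ and $\bar w$. "With high probability" means with probability tending to one.

**Gaussian tools.** Let $u$ be a standard Gaussian vector. We use four standard facts (Boucheron et al., 2013; Talagrand, 2003).

- **(G1)** If $V$ is $a$-Lipschitz, then $\Pr(|V(u)-\mathbb EV|>s)\le2e^{-s^2/2a^2}$ and $\operatorname{Var}V(u)\le a^2$.
- **(G2)** If $\Pr(u\in\mathcal G)\ge1/2$, then $\Pr(\operatorname{dist}(u,\mathcal G)\ge s)\le e^{-s^2/2}$.
- **(G3)** $\mathbb E[V(u)e^{\langle u,v\rangle-\|v\|^2/2}]=\mathbb EV(u+v)$. Its derivative is $\mathbb E[\langle u,v\rangle V]=\mathbb E\,\partial_vV$.
- **(G4)** Let $Z,Z'$ be independent centered Gaussian vectors with covariances $\Sigma,\Sigma'$, and let $V$ have bounded continuous first and second derivatives. Then
$$\mathbb EV(Z)-\mathbb EV(Z')=\tfrac12\int_0^1\sum_{a,b}(\Sigma-\Sigma')_{ab}\,\mathbb E\,\partial_{ab}V(\sqrt sZ+\sqrt{1-s}Z')\,ds.$$

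**Uniqueness of $\lambda$.** The right side of Eq. (4) is continuous in $\lambda$, equals $M$ for $\lambda\le\min_ic_i$, and tends to zero as $\lambda\to\infty$. Let $S_p'=\sum_{b_i<1}b_i^p$. Between consecutive counts,

$$-\frac{d\log R}{d\log\lambda}=\frac{2[S_1'(S_1-S_2)+S_2'S_1]}{S_1(2S_1-S_2)}\ge\frac{S_2'}{S_1}.\tag{A.1}$$

So $\lambda$ is unique and exceeds $1$.

**Constants.** Eq. (4) gives $S_1^2/M\le R/L\le S_1$. A binding budget therefore has $\epsilon M\le S_1\le(1-\epsilon/2)M$. It follows that $\lambda\le\bar w/\epsilon$, that $b_i\ge\epsilon/\bar w$, and that

$$\mathcal U=\{i:b_i\le1-\epsilon/4\}\quad\text{satisfies}\quad|\mathcal U|\ge\epsilon M/4.\tag{A.2}$$

Put $f^\star_i=\lambda b_i=\min\{c_i,\lambda\}\ge1$, $F=\sum_if^\star_i$ and $\sigma_\star^2=BS_2/S_1$. Substituting Eq. (4) gives

$$B=L+\frac{\sigma_\star^2}2,\qquad G\|f^\star\|_2=\sigma_\star F,\qquad \sigma_\star G\frac{f^\star}{\|f^\star\|_2}=Bb,\qquad \Phi_\star=F\Big(L-\frac{\sigma_\star^2}2\Big).\tag{A.3}$$

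By the bounds above, $\sigma_\star^2/2L=S_2/(2S_1-S_2)$ is bounded away from $0$ and $1$. Hence $\Phi_\star\asymp nL$, and we can fix a constant $\alpha>0$ such that

$$\sigma_+=\sigma_\star+3\alpha\sqrt L\quad\text{satisfies}\quad(\sigma_++\alpha\sqrt L)^2\le2(1-\alpha)L.\tag{A.4}$$

Eq. (2) weakens as $\delta$ grows, so in proving Theorem 1 we assume $\delta\ge n^{-\alpha/2}$.

*Proof of Proposition 1.* Let $\delta=(\ell^2/d)^{1/4}$. The functions $\|H_\theta\|$, $\|H_{\theta'}\|$, $\|H_\theta\pm H_{\theta'}\|$ and $\langle H_\theta,v\rangle$ are $2\ell$-Lipschitz. By (G1), all lie within $\delta/100$ of their means except with probability $\exp(-\Omega(\delta^{-2}))$. Also by (G1), the mean of each norm is within $2\delta^2$ of its root mean square. Eq. (2) follows from $4\langle H,H'\rangle=\|H+H'\|^2-\|H-H'\|^2$ on dividing by the norms. □

**Linear maps.** Take the nonzero $d\times d$ matrices $W$ with entries in $d^{-1}\mathbb Z\cap[-d,d]$ and $\|W\|_{\rm op}\le3\|W\|_F/\sqrt d$. Then $H_W(x)=\sqrt d\,Wx/\|W\|_F$ has $\ell\le3$, and $X_W=\langle Z,W\rangle/\|W\|_F$ for a standard Gaussian matrix $Z$. The maximum lies in $[0,\|Z\|_F]$, and with high probability the rounding of $Z$ is admissible. So $R=(1+o(1))d^2/2$.

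**Deep networks.** Take the ReLU networks of width $2d$ and any fixed depth, with weights on the same grid, whose centered and rescaled outputs are $d^{0.49}$-Lipschitz. They include the maps above, since $x=x_+-(-x)_+$. Thus $(1-o(1))d^2/2\le R\le\log|\Theta|=O(d^2\log d)$. When the budget binds, $d=n^{1/2+o(1)}$ and $\log|\Theta|=O(nL^2)$. The assumptions on the architecture therefore hold for any $\Lambda\ge L^3$.

## B Capacity as Budget

Setting: a smooth architecture. Given the keys, $m(\theta)\in\mathbb R^M$ is Gaussian. Let $\tilde m_1,\dots,\tilde m_M$ be independent copies of the process $X$.

**Lemma 1 (few exceptional tasks).** *With probability at least $1-e^{-n}$, every pair $\theta,\theta'$ has a set $E(\theta,\theta')$ of at most $3\lceil8\delta n\Lambda\rceil$ tasks such that*

$$\big|\langle h_\theta(x_t),h_{\theta'}(x_s)\rangle-\kappa(\theta,\theta')\mathbf 1_{s=t}\big|\le\delta\qquad\text{for all }t\notin E(\theta,\theta')\text{ and all }s.$$

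*Proof.* Fix $\theta,\theta'$ and let $j=\lceil8\delta n\Lambda\rceil$. Mark $t$ if the inequality fails at $s=t$. Join $s\ne t$ by an edge if it fails in either order. Let $E$ hold the tasks that are marked or meet an edge.

There are $j$ marked tasks with probability at most $(ne^{-1/\delta})^j$. If $2j$ tasks meet edges, the graph contains a forest with $j$ edges. Given one endpoint's key, an edge has probability at most $2e^{-1/\delta}$ by Eq. (2). Removing leaves one at a time shows that a fixed forest has probability at most $(2e^{-1/\delta})^j$, and there are at most $n^{2j}$ forests. So $\Pr(|E|>3j)\le2e^{-j/(2\delta)}\le2e^{-4n\Lambda}$. Sum over at most $e^{2n\Lambda}$ pairs. □

Call such keys *typical*. Scores of facts with different tokens are independent, and a token occurs in at most $\Lambda$ facts. For typical keys it follows that

$$\Delta=\max_{\theta,\theta'}\sum_{i,j}\big|\operatorname{Cov}(m_i(\theta),m_j(\theta'))-\kappa(\theta,\theta')\mathbf 1_{i=j}\big|$$

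is at most $\Lambda(M\delta+2\bar w\max|E|)$, so $\Delta/n$ is negligible. Also, $m(\theta)$ is $\sqrt\Lambda$-Lipschitz in the embeddings. By (G1) and a union bound, with high probability

$$\max_\theta\|m(\theta)\|_2\le C\Lambda\sqrt n.\tag{B.1}$$

**Lemma 2 (independent facts).** *Let $\mathcal N$ be a finite set with $\log|\mathcal N|\le Cn\Lambda$. Give each $\omega\in\mathcal N$ a parameter $\theta(\omega)$ and a deterministic $C^2$ function $V_\omega$ on $\mathbb R^M$ whose first and second partial derivatives are bounded by $C\Lambda$. Given typical keys, $\min_\omega V_\omega(m(\theta(\omega)))$ has variance $o(n^2)$ and mean $\mathbb E\min_\omega V_\omega(\tilde m(\theta(\omega)))+o(n)$. Both bounds are uniform in these choices.*

*Proof.* Replace the minimum by $-\gamma^{-1}\log\sum_\omega e^{-\gamma V_\omega}$ with $\gamma=\Lambda^2$. This changes it by at most $Cn/\Lambda$. Let $p_\omega\propto e^{-\gamma V_\omega}$. The second derivative in the coordinates $m_i(\theta)$ and $m_j(\theta')$ is

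$$\mathbf 1_{\theta=\theta'}\sum_{\theta(\omega)=\theta}p_\omega\big(\partial_{ij}V_\omega-\gamma\,\partial_iV_\omega\,\partial_jV_\omega\big)+\gamma\sum_{\theta(\omega)=\theta,\ \theta(\omega')=\theta'}p_\omega p_{\omega'}\,\partial_iV_\omega\,\partial_jV_{\omega'}.$$

Since $p$ sums to one, (G4) bounds the difference of means by $C\gamma\Lambda^2\Delta=o(n)$. The minimum is $C\Lambda^{3/2}\sqrt n$-Lipschitz in the embeddings, so (G1) bounds the variance. □

**Lemma 3 (the budget is a ball).** *Suppose the budget binds. Uniformly over $\|v\|_\infty\le\bar w+1$,*

$$\max_\theta\langle v,m(\theta)\rangle=G\|v\|_2+o(n\sqrt L).$$

*If $\langle f^\star,m(\theta)\rangle\ge\sigma_\star F-o(n\sqrt L)$, then $\|\sigma_\star m(\theta)-Bb\|_1=o(nL)$.*

*Proof.* Condition on typical keys. For fixed $v$, the process $\langle v,\tilde m\rangle$ has the law of $\|v\|_2X$. By Lemma 2 the maximum has mean $G\|v\|_2+o(n)$. Each $\langle v,m(\theta)\rangle$ has variance at most $C(M+\Delta)$, so the maximum is $C\sqrt n$-Lipschitz in the embeddings.

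By (G1), with high probability its deviation is $O(n\sqrt{\log L})$ at all $(CL)^M$ points of a grid of mesh at most $1/L$ that contains the sign vectors. The sign vectors give $\max_\theta\|m(\theta)\|_1=O(n\sqrt L)$. Rounding $v$ to the grid therefore costs $O(n/\sqrt L)$, which proves the first claim.

For the second, let $e=m(\theta)-Gf^\star/\|f^\star\|_2$, let $s$ be its sign vector, and fix $\nu\in(0,1)$. Apply the first claim to $f^\star+\nu s$, and use

$$\|f^\star+\nu s\|_2\le\|f^\star\|_2+\frac{\nu\langle f^\star,s\rangle+\nu^2M/2}{\|f^\star\|_2}.$$

Subtracting the hypothesis leaves $\nu\|e\|_1\le C\nu^2n\sqrt L+o(n\sqrt L)$. Let $\nu\to0$ and use (A.3). □

## C The Mass on Wrong Answers

Setting: App. B, with a binding budget. Define $\Gamma(\sigma)=\sigma^2/2$ for $\sigma\le\sigma_+$, and continue $\Gamma$ linearly with slope $\sigma_\star+\alpha\sqrt L$.

**Lemma 4.** *Fix sets $A_t\subseteq[K]$. With high probability the following holds for all $\theta$, all $\sigma\ge0$ and all prototypes with entries at most $\Lambda^{20}/K$. All but a negligible fraction of tasks satisfy*

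$$\sum_{y\in A_t\setminus Y_t}\pi_{k(t)}(y)\,e^{\sigma\langle u_y,h_\theta(x_t)\rangle}\ge\big(\pi_{k(t)}(A_t)-L^{-1/3}\big)e^{\Gamma(\sigma)}.\tag{C.1}$$

*Proof.* Condition on typical keys, and let $\eta=\delta^{1/10}$.

*One token.* Let $h_t$, $t\in J$, be at least $\eta^2n$ unit vectors whose pairwise inner products are at most $\delta$ in absolute value. We claim that, except with probability $\exp(-\delta^{-1/2}/3)$, a standard Gaussian $u$ satisfies

$$\frac1{|J|}\sum_{t\in J}e^{\sigma\langle u,h_t\rangle}\ge(1-CL^{-1/2})e^{\Gamma(\sigma)}\qquad\text{for all }\sigma\ge0.\tag{C.2}$$

Fix $\tau\in[0,\sigma_+]$. Let $\psi(g)=e^{\tau g-\tau^2/2}\mathbf 1\{|g-\tau|\le\alpha\sqrt L\}$, and let $V(u)$ be the average of $\psi(\langle u,h_t\rangle)$ over $J$. By (A.4), $\psi\le n^{1-\alpha}$. By (G3), $1-2n^{-\alpha^2/2}\le\mathbb EV\le1$. Dropping the indicators bounds each off-diagonal product moment by $e^{\tau^2\delta}$. Hence

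$$\mathbb E(V-1)^2\le n^{1-\alpha}/|J|+e^{2L\delta}-1+4n^{-\alpha^2/2},$$

which is negligible. So $\mathcal G=\{V\ge1-1/L\}$ has probability at least $1/2$. By (G2), $u$ is within $\delta^{-1/4}$ of some $u^0\in\mathcal G$ except with probability $\exp(-\delta^{-1/2}/2)$.

Put $p_t=\psi(\langle u^0,h_t\rangle)/(|J|V(u^0))$. Then $p_t\le2n^{-\alpha}/\eta^2\le\delta$, so $\|\sum_tp_th_t\|^2\le2\delta$. Jensen's inequality gives

$$\begin{aligned}\log\frac1{|J|}\sum_te^{\sigma\langle u,h_t\rangle}&\ge\sum_tp_t\big[\sigma\langle u,h_t\rangle-\log(|J|p_t)\big]\\&\ge\frac{\tau^2}2+\tau(\sigma-\tau)-\alpha\sqrt L\,|\sigma-\tau|-\frac2L-2\sigma\delta^{1/4}.\end{aligned}$$

Take a union bound over a grid of $\tau$ with mesh at most $1/L$ that contains $\sigma_+$. The grid point nearest $\sigma$ gives (C.2).

*All tokens.* Fix $\theta$ and a set $S$ of at least $\eta n$ tasks outside $E(\theta,\theta)$. Let $J_y=\{t\in S:y\in A_t\setminus Y_t\}$. Call $y$ *bad* if $|J_y|\ge\eta|S|$ and (C.2) fails for $u_y$ and the vectors $h_\theta(x_t)$, $t\in J_y$. Tokens are bad independently, so at least $\eta K$ are bad with probability at most $2^K\exp(-\eta K\delta^{-1/2}/3)$. Since $K\ge n/\Lambda$, the sum of this bound over all $|\Theta|2^n$ choices tends to zero.

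Now suppose (C.1) fails, for some $\theta,\sigma,\pi$, on such a set $S$ inside one cell $k$. Bad tokens have $\pi_k$-mass at most $\eta\Lambda^{20}$, and each $Y_t$ has mass at most $\bar w\Lambda^{20}/K$. Sum the left side of (C.1) over $S$ and exchange the sums. The result is at least

$$(1-CL^{-1/2})\,e^{\Gamma(\sigma)}\sum_{t\in S}\Big[\pi_k(A_t)-\frac{\bar w\Lambda^{20}}K-\eta-\eta\Lambda^{20}\Big].$$

This contradicts failure throughout $S$. So at most $|E(\theta,\theta)|+\eta n/\epsilon$ tasks fail. □

## D Proof of Theorem 1

Setting: Apps. A–C. We replace the mass on wrong answers by its mean, solve the resulting problem, and transfer the solution to $\hat\omega$.

Let $\Omega$ hold the models with $\sigma\le\sigma_+$ and $e^{-\Lambda^8}/K\le\pi_k(y)\le\Lambda^{20}/K$. For a fact $i=(t,y)$ write $i\in t$, $y_i=y$ and $\pi_i=\pi_{k(t)}(y)$. Define

$$\xi_i=\sigma m_i+\log\pi_i-\frac{\sigma^2}2,\qquad Z_t=1+\sum_{i\in t}e^{\xi_i},\qquad \phi_t=\sum_{i\in t}c_i(\log Z_t-\xi_i),\qquad \Psi=\sum_t\phi_t.$$

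Each $\log Z_t-\xi_i$ is nonnegative, and $\phi_t\le C(1+\max_{i\in t}|\xi_i|)$. The residuals $f_i=-\partial\Psi/\partial\xi_i=c_i-w_te^{\xi_i}/Z_t$ are bounded by $\bar w$, as is the operator norm of the Hessian in $\xi$. They satisfy $\sum_{i\in t}f_i=w_t/Z_t$.

Let $\mathcal N\subset\Omega$ be a net that keeps every $\theta$ and has mesh $\Lambda^{-2}$ in $\sigma$ and in each $\log\pi_k(y)$. We can take $\log|\mathcal N|\le Cn\Lambda$. By (B.1), rounding to $\mathcal N$ changes $\Psi$ by $o(n)$. This remains true when $m$ is replaced by a rotation of itself.

**Step 1: logits to leading order.** We show that $\min_\Omega\Psi=\Phi_\star+o(nL)$, and that every $\omega\in\Omega$ with $\Psi(\omega)\le\Phi_\star+o(nL)$ satisfies

$$\|\sigma m-Bb\|_1=o(nL),\qquad \|\xi+B(1-b)\|_1=o(nL).\tag{D.1}$$

*Upper bound.* Take $\theta$ maximizing $\langle f^\star,m\rangle$, gain $\sigma_\star$ and uniform prototypes. Lemma 3, (A.3) and $\log K=L+o(L)$ give (D.1). Since $\Psi$ is Lipschitz in $\xi$ for the $\ell_1$ norm, $\Psi=B\sum_ic_i(1-b_i)+o(nL)$.

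*Lower bound.* Since $f^\star_i\le c_i$ and $Z_t\ge1$,

$$\Psi\ge-\sum_if_i^\star\xi_i=\Phi_\star+\frac F2(\sigma-\sigma_\star)^2+\sum_if_i^\star\Big(\log\frac1{\pi_i}-L\Big)+\sigma\big(\sigma_\star F-\langle f^\star,m\rangle\big).$$

On $\Omega$, each $\log(1/\pi_i)-L$ is at least $-o(L)$. The last term is at least $-o(nL)$ by Lemma 3. This proves the bound. Near-equality forces $\sigma=\sigma_\star+o(\sqrt L)$, $\sum_i|\log\pi_i+L|=o(nL)$, and the hypothesis of Lemma 3's second claim. Together these give (D.1).

**Step 2: the true loss attains the surrogate's minimum.** We show

$$\inf\Phi\le\min_\Omega\Psi+o(n).\tag{D.2}$$

Let $\rho_t(\omega)=\sum_{y\notin Y_t}\pi_{k(t)}(y)e^{\sigma\langle u_y,h_\theta(x_t)\rangle-\sigma^2/2}$. The true loss is $\Psi$ with the $1$ in each $Z_t$ replaced by $\rho_t$. Hence $\Phi\le\Psi+\bar w\sum_t(\rho_t-1)_+$.

Form $\bar\Psi=\sum_t\bar\phi_t$ by clipping every score to $[-\Lambda^7,\Lambda^7]$. Then $0\le\bar\phi_t\le C\Lambda^8$. By (B.1), $|\bar\Psi-\Psi|\le C\sqrt L\,\|m\|_2^2/\Lambda^7=o(n)$. Let $p_\omega\propto e^{-\Lambda^2\bar\Psi(\omega)}$ on $\mathcal N$, with average $\langle\cdot\rangle$. Then $\langle\bar\Psi\rangle\le\min_{\mathcal N}\bar\Psi+\Lambda^{-2}\log|\mathcal N|$. By Markov's inequality it suffices to prove

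$$\mathbb E\Big\langle\sum_t(\rho_t-1)_+\Big\rangle=o(n).\tag{D.3}$$

Fix $t$, $\omega$ and $y\notin Y_t$. By (G3), $\mathbb E[p_\omega e^{\sigma\langle u_y,h_\theta(x_t)\rangle-\sigma^2/2}]$ is the mean of $p_\omega$ after shifting $u_y$ by $\sigma h_\theta(x_t)$. The shift affects at most $\Lambda$ facts, none in task $t$. It therefore changes $\bar\Psi(\omega')$ by at most $C\Lambda^2\beta_{\omega\omega'}$, where

$$\beta_{\omega\omega'}=\max_{s\ne t}|\langle h_\theta(x_t),h_{\theta'}(x_s)\rangle|\le1.$$

By Jensen's inequality, the shifted $p_\omega$ is at most $p_\omega\sum_{\omega'}p_{\omega'}e^{C\Lambda^4(\beta_{\omega\omega}+\beta_{\omega\omega'})}$. This does not depend on $y$, so

$$\mathbb E\langle\rho_t\rangle\le\mathbb E\sum_{\omega,\omega'}p_\omega p_{\omega'}\,e^{C\Lambda^4(\beta_{\omega\omega}+\beta_{\omega\omega'})}.$$

Terms in which both overlaps are at most $\delta$ contribute at most $1+o(1)$. For the others, let $p^{(t)}$ be the Gibbs law with $\bar\phi_t$ omitted. It does not depend on $x_t$, and $p\le e^{C\Lambda^{10}}p^{(t)}$. Integrating over $x_t$ with Eq. (2) bounds their contribution by $e^{C\Lambda^{10}}\cdot2ne^{-1/\delta}=o(1)$.

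Thus $\mathbb E\langle\rho_t\rangle\le1+o(1)$ uniformly in $t$. Lemma 4 with $A_t=[K]$ gives $\mathbb E\langle\sum_t(1-\rho_t)_+\rangle=o(n)$. Adding the two proves (D.3).

**Step 3: a near-minimizer is described by the surrogate.** Write $\hat\omega=(\theta,\sigma,\hat\pi)$. In each cell, cap the entries of $\hat\pi_k$ at the $\lceil K\Lambda^{-20}\rceil$-th largest, and rescale to get a probability vector $\pi_k^\circ\le\Lambda^{20}/K$. Let $a_k$ be $\hat\pi_k$ rescaled by the same factor. Then $a_k\ge\pi_k^\circ$, with equality outside at most $K\Lambda^{-20}$ tokens. Using $a$ in place of $\hat\pi$ does not change $\hat Q$.

Call task $t$ *good* if $a_{k(t)}=\pi^\circ_{k(t)}$ on $Y_t$, if $|m_i|\le\Lambda^7$ for all $i\in t$, and if (C.1) holds for $\pi^\circ$ with $A_t=[K]$. By sparsity, (B.1) and Lemma 4, with high probability at most $Cn\Lambda^{-12}$ tasks are not good.

*The gain is at most $\sigma_+$.* A fact in a good task has $-\log\hat Q(y\mid t)\ge\Gamma(\sigma)+L-o(L)-\sigma m_i$. Weight these facts by $f_i^\star$, drop the others, and apply Lemma 3:

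$$\Phi(\hat\omega)\ge(1-o(1))F\,(\Gamma(\sigma)+L)-\sigma F\big(\sigma_\star+o(\sqrt L)\big).$$

The right side increases for $\sigma\ge\sigma_+$. At $\sigma_+$ it equals $\Phi_\star+\frac92\alpha^2FL-o(nL)$. Steps 1 and 2 therefore give $\sigma\le\sigma_+$ with high probability.

*Comparing the losses.* Put $\pi=(1-e^{-\Lambda^8})\pi^\circ+e^{-\Lambda^8}/K$ and $\omega=(\theta,\sigma,\pi)\in\Omega$. From now on $\xi$, $Z_t$ and $f$ refer to this $\omega$. Their true counterparts are

$$\hat\xi_i=\sigma m_i+\log a_{k(t)}(y_i)-\frac{\sigma^2}2,\qquad \hat Z_t=\sum_ya_{k(t)}(y)e^{\sigma\langle u_y,h_\theta(x_t)\rangle-\sigma^2/2},$$

so that $\hat Q(y_i\mid t)=e^{\hat\xi_i}/\hat Z_t$. Uniformly on good tasks,

$$(1-e^{-\Lambda^8})e^{\hat\xi_i}\le e^{\xi_i}\le e^{\hat\xi_i}+e^{-\Lambda^8/2},\qquad \hat Z_t\ge(1-o(1))Z_t.\tag{D.4}$$

By (B.1) and Cauchy–Schwarz, the remaining tasks contribute at most $Cn\Lambda^{-4}+Cn\sqrt L\,\Lambda^{-5}=o(n)$ to $\Psi$. Their true loss is nonnegative. Hence

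$$\Phi(\hat\omega)\ge\Psi(\omega)+\sum_{t\text{ good}}w_t\log(\hat Z_t/Z_t)-o(n).$$

Each logarithm is at least $-o(1)$. Comparing with (D.2) yields

$$\Psi(\omega)\le\min_\Omega\Psi+o(n),\qquad \hat Z_t=(1+o(1))Z_t\ \text{ for all but }o(n)\text{ tasks}.\tag{D.5}$$

It also shows $\Phi(\hat\omega)=\min_\Omega\Psi+o(n)$, so Step 1 proves part (c). By (D.1), all but $o(n)$ tasks have $\xi_i=-B(1-b_i)+o(L)$ for each of their facts, and so $\log Z_t=o(L)$. With (D.4) and (D.5), this proves part (b).

*Comparing the outputs.* For deterministic sets $A_t$, all but $o(n)$ tasks satisfy

$$w_t\hat Q(A_t\mid t)=\sum_{i\in t,\ y_i\in A_t}(c_i-f_i)+\pi_{k(t)}(A_t)\sum_{i\in t}f_i+o(1).\tag{D.6}$$

Indeed, (C.1), (D.4) and (D.5) give the inequality "$\ge$", both for $A_t$ and for its complement. The two left sides add to $w_t$, and so do the two main terms on the right. Equality follows.

**Step 4: rotating facts.** We show that for all deterministic weights $|v_i|\le1$,

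$$\sum_iv_i(f_i-f_i^\star)=o(n).\tag{D.7}$$

By (D.1), all but $o(n)$ facts $j\in\mathcal U$ have $\xi_j\le-\epsilon L/8$, and so $f_j=c_j+o(1)$. Thus

$$\sum_{j\in\mathcal U}|f_j-\lambda b_j|=o(n).\tag{D.8}$$

By (A.2), the other facts split into boundedly many sets of size at most $|\mathcal U|$. Take one such set $I$, and fix an injection $i\mapsto j=j(i)$ into $\mathcal U$. For a constant $\nu\in[-1,1]$, let $\mathcal O$ fix all other coordinates and act on each matched pair by

$$(\mathcal Om)_i=m_i\cos\vartheta_i+m_j\sin\vartheta_i,\qquad (\mathcal Om)_j=m_j\cos\vartheta_i-m_i\sin\vartheta_i,\qquad \vartheta_i=\frac{\nu v_i}{Bb_j}.$$

Let $\Psi^{\mathcal O}$ be $\Psi$ with $m$ replaced by $\mathcal Om$. Lemma 2 applies on $\mathcal N$ to both functions. The processes $\tilde m$ and $\mathcal O\tilde m$ have the same law, so $\min_\Omega\Psi^{\mathcal O}=\min_\Omega\Psi+o(n)$. By (D.5),

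$$\Psi^{\mathcal O}(\omega)\ge\Psi(\omega)-o(n).$$

The rotation adds $\sigma(\mathcal Om-m)$ to $\xi$. The angles are $O(1/L)$, so by (D.1) this vector is within $o(n)$ in $\ell_1$ of $\nu\zeta$. Here $\zeta_i=v_i$ and $\zeta_j=-v_ib_i/b_j$ on matched pairs, and $\zeta=0$ elsewhere. Taylor's theorem gives

$$\Psi^{\mathcal O}(\omega)\le\Psi(\omega)-\nu\langle f,\zeta\rangle+C\nu^2n+o(n).$$

Using both signs of $\nu$ and then letting $\nu\to0$ shows that $\langle f,\zeta\rangle=o(n)$. By (D.8),

$$\langle f,\zeta\rangle=\sum_{i\in I}v_i\Big(f_i-b_i\frac{f_{j(i)}}{b_{j(i)}}\Big)=\sum_{i\in I}v_i(f_i-\lambda b_i)+o(n).$$

This proves (D.7).

**Step 5: the prototypes.** Fix a cell $k$ and a deterministic set $A$. Multiply $\hat\pi_k$ by $e^\nu$ on $A$ and renormalize. The loss has second derivative at most $Cn$ in $\nu$, and it cannot fall by more than $o(n)$. Its first derivative at zero is therefore $o(n)$:

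$$\sum_{t\in k}\Big[w_t\hat Q(A\mid t)-\sum_{y\in A}c(t,y)\Big]=o(n).$$

Substitute (D.6) and then (D.7). With sums over the cell's facts,

$$\pi_k(A)\sum_if_i^\star=\sum_{i:\,y_i\in A}f_i^\star+o(n).$$

The sum on the left is at least $\epsilon n$, so $\pi_k(A)=\pi_k^\lambda(A)+o(1)$. This holds along every deterministic sequence of sets, so $\max_A\mathbb E|\pi_k(A)-\pi_k^\lambda(A)|\to0$.

Divide (D.6) by $w_t$ and average over $t$. Replace $\pi$ by $\pi^\lambda$, and then $f$ by $f^\star$ using (D.7). The result is the average of $Q^\lambda(A_t\mid t)$, which proves the first claim of part (a). For the second, take $A_t=\{y:\mathbb E\hat Q(y\mid t)>Q^\lambda(y\mid t)\}$ and take expectations. □

## E Proof of Theorem 2

Setting: § 4 and Lemma 1. The budget need not bind.

Given the keys and embeddings, the path $(\omega_1,\dots,\omega_T)$ has density

$$\mathcal P=\prod_s\frac{e^{-\gamma\Phi(\omega_s)}}{\int e^{-\gamma\Phi}d\mu_s}$$

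with respect to the law generated by the proposals alone. That law does not involve the token embeddings.

Fix the path and a fact $i=(t,y)$. Let $\partial_i$ differentiate in $u_y$ along the unit vector $h_{\theta_T}(x_t)$. Then

$$\partial_i\Phi(\omega)=-\sigma\sum_{t'}r_{t'y}(\omega)\,\langle h_\theta(x_{t'}),h_{\theta_T}(x_t)\rangle.$$

For each $t'$, the residuals $|r_{t'y_i}|$ sum over facts $i$ to at most $2\bar w\Lambda$. For typical keys, Lemma 1 therefore gives, for every $\omega$,

$$\sum_i\big|\partial_i\Phi(\omega)+\sigma\kappa(\theta,\theta_T)\,r_i(\omega)\big|\le2\bar w\Lambda^2\big(n\delta+2|E(\theta,\theta_T)|\big).$$

For other keys the sum is at most $Cn\Lambda^2$. Since $\gamma T\le\Lambda^2$, it follows that $\partial_i\log\mathcal P=\mathcal Kr_i+e_i$, where $n^{-1}\sum_i\mathbb E|e_i|$ is negligible.

Let $\psi$ be a bounded smooth function of the final scores, with bounded derivatives. Applying (G3) for each fixed path and then integrating over paths gives

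$$\mathbb E[m_i(\theta_T)\,\psi]=\mathbb E\,\partial_i\psi+\mathbb E[\psi\,(\mathcal Kr_i+e_i)].\tag{E.1}$$

Part (a) is the case $\psi=1$.

For part (b), let $W=c_jm_i(\theta_T)-c_im_j(\theta_T)$ and $\psi=\tanh W$. Take $c_j$ times (E.1) for $i$, minus $c_i$ times (E.1) for $j$. Since $|\partial_im_j|\le1$ and $|W|\le1+W\tanh W$,

$$\mathbb E|W|\le1+4\bar w^2+\mathbb E\,|\mathcal K(c_jr_i-c_ir_j)|+\bar w\,\mathbb E(|e_i|+|e_j|).$$

The counts cancel in $c_jr_i-c_ir_j$, which is thus at most $\bar w^2$ times the sum of the two facts' probabilities in absolute value. Moreover $|\kappa|\le1$, and $\mathbb E\langle Q_\omega(y\mid t)\rangle_s=\mathbb E\,Q_{\omega_s}(y\mid t)$. The average of $\mathbb E|W|$ over $i,j\in I$ is therefore $O(1+\Lambda^3\bar q)$. Choose $j$ whose average over $i$ is no larger than this, and set $\chi=m_j(\theta_T)/c_j$. □

## F Formal Treatment of the Predictions

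Setting: Theorem 1 and App. A.

*Prediction 1.* With $s=\lambda^{-1/z}$ and $\bar w\ge\lambda$, Riemann sums give

$$\frac{S_1}n\to\frac{zs-s^z}{z-1},\qquad \frac{S_2}n\to\frac{2zs-s^{2z}}{2z-1}.$$

As $s\to0$, Eq. (4) gives $R/(nL)\sim s(2z-1)/(2z-2)$ and $B/L\to2-1/z$. Then $\Phi_\star=B\lambda(S_1-S_2)\sim nLs^{1-z}/(z-1)$. To leading order, this is the loss of a table that stores the first $sn$ facts and loses $L$ per use on the rest.

*Predictions 2 and 3.* The probabilities are read from Eq. (5), using $\pi_k^\lambda(Y_t)\le C\Lambda/n$. If $\lambda\ge\max_ic_i$, then $B=2L\lambda/(2\lambda-\bar c)$, and Theorem 1(b) gives the stated loss. By (A.1), $\lambda$ falls as $R$ grows.

*Prediction 4.* Let $F_2=\|f^\star\|_2^2$. By (A.3), $\Phi_\star=LF-RF_2/F$. As $\lambda$ varies, $dF_2=2\lambda\,dF$. Eq. (4) reads $LF^2=R(2\lambda F-F_2)$, so the terms in $dF$ cancel and

$$\frac{d\Phi_\star}{dR}=-\frac{F_2}F\le-1.$$

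Minimal losses within $o(nL)$ of each other thus have budgets within $o(nL)$. For binding budgets, the right side of (A.1) is bounded below by a positive constant, by (A.2). The two temperatures therefore differ by $o(1)$. Finally, $Q^\lambda$ is Lipschitz in $\lambda$ in total variation, so Theorem 1(a) gives the claim. □
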